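# Exact Termination Inference for One Binary Clause: Polynomial Time and Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

We determine the complexity of deciding which modes of a single recursive binary clause $p(\ldots)\leftarrow p(\ldots)$ terminate. The clause is otherwise unrestricted. With the occur check, its optimal termination condition is computed in polynomial time. Without the occur check, the problem is polynomial-time equivalent to solving mean-payoff games. Both results extend to calls by a linear atom, some variables of which stand for unknown ground terms. If these variables, and no others, may be repeated in the call, the problem is EXPTIME-complete, with or without the occur check. The algorithms build a polynomial-size description of the limit of the infinite derivation. They avoid unfolding the clause: deciding whether a clause can be applied $N$ times in a row, for $N$ written in binary, is itself EXPTIME-complete.

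## 1 Introduction

Termination inference tools such as cTI [16] return conditions of the form "every query terminates if these arguments are ground". Payet and Mesnard [22] attempt to prove such conditions *optimal* by finding a looping query for each mode that is left uncovered. Their loops consist of some initial steps followed by the endless repetition of one binary clause. Their test for such a repetition is only sufficient, and it can fail on a program made of one clause.

Here we ask what an exact answer costs. For one binary clause and one *given* query, halting is decidable if the query is ground [23] or linear [11], and undecidable in general [12]. A mode stands for infinitely many queries. We know of no earlier polynomial bound, either for modes or for linear queries.

We prove the following, for an arbitrary recursive binary clause.

- With the occur check, the optimal termination condition is computable in polynomial time, and halting of linear queries is decidable in polynomial time (Theorem 5.1).

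- Without the occur check, which Prolog engines usually omit, these problems are polynomial-time equivalent to solving mean-payoff games (Theorems 5.1 and 5.2). Thus a program that offers no choice of clause and contains no arithmetic can encode a two-player game with binary weights. The polynomial-time algorithms recently announced for these games [8] then apply.

- Suppose that the clause is called by an atom in which the variables standing for unknown ground terms may be repeated, while the other variables may not. Then the existence of a looping call is EXPTIME-complete. So is the existence of a derivation of a length given in binary (Theorem 5.3).

Section 2 fixes the notation. Section 3 reduces looping to properties of one possibly infinite atom, which the algorithms of Section 4 compute. Section 5 gives the complexity results and their use for general programs, and Section 6 reviews earlier work. The longer proofs are in Appendix A.

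## 2 Preliminaries

### 2.1 Trees and Unification

*Terms* are finite, while *trees* may be infinite. Relation symbols are handled like function symbols. A term is *linear* if no variable occurs twice in it. The language contains a constant $a$ and a binary symbol $f$. A *system* is a possibly infinite set of equations between terms. A solution *in trees* (resp. *in terms*) assigns variable-free trees (resp. terms) to its variables.

A system is represented by pairs of nodes of a term graph with one node per variable. The $k$-th child of a function node $x$ is written $x.k$. The *closure* of the system is the least reflexive and symmetric relation that contains these pairs and is closed under two rules:

- **(Tr)** from $(x,y)$ and $(y,z)$, infer $(x,z)$;
- **(Dec)** from $(x,y)$, where $x$ and $y$ carry the same function symbol, infer $(x.k,y.k)$.

A *clash* is a pair of equivalent nodes with different function symbols. A *cycle* is a finite, non-empty, cyclic sequence of function nodes, each having a child equivalent to the next. If there is no clash, we give a new variable to each class without function nodes and unfold the quotient graph. This yields a tree $T(x)$ for each node $x$.

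**Lemma 2.1**

1. *[7, 19] A finite system is solvable in trees, or equivalently in rational trees, iff its closure has no clash. It is solvable in terms iff its closure has no clash and no cycle.*
2. *If the closure of a system has no clash, its solutions in trees are the variable-free instances of $X\mapsto T(X)$. A system is solvable in trees iff all its finite subsystems are.*

*Proof of 2.* These instances are solutions. Conversely, a solution gives equal values to equivalent nodes. So it gives $x$ the value $T(x)\eta$, where $\eta$ maps each new variable to the value of its class. Finally, a clash is derived from finitely many equations. □

**Lemma 2.2** *[2] Let $s$ and $t$ be variable disjoint terms, one of which is linear. If $s=t$ is solvable in trees, then it is solvable in terms.*

### 2.2 Logic Programming

A *recursive binary clause* has the form $c:=H\leftarrow B$, where the atoms $H$ and $B$ have the same relation symbol $p$. Queries are finite atoms. We consider two *regimes*. With the occur check, unification is solved in terms. Without it, unification is solved in rational trees. A query *loops* if it has an infinite derivation w.r.t. $\{c\}$, and *terminates* otherwise. Every generalization of a looping query loops.

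As in [22], a *mode* is a set $m$ of argument positions. It denotes the queries whose arguments at these positions are ground terms. It is *looping* if one of these queries loops, and *terminating* otherwise. The *optimal termination condition* is the one satisfied by exactly the terminating modes.

**Definition 2.3** *(Loop Problem) An instance consists of a recursive binary clause $c$, an atom $A$ with the same relation symbol, and a set $W\subseteq Var(A)$. It is* positive *if $A\sigma$ loops for some substitution $\sigma$ with domain $W$ whose values are ground terms. It is* linear *if $A$ is linear, and* quasi-linear *if every repeated variable of $A$ belongs to $W$.*

A mode $m$ is looping iff the linear instance with $A=p(X_1,\ldots,X_r)$ and $W=\{X_k\mid k\in m\}$ is positive. The case $W=\varnothing$ is the halting problem for a given query.

### 2.3 Counter Systems and Games

All integers are written in binary. We use three known results.

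A *counter system* has finitely many states and moves $(q,i+d)\to(q',i+d')$, where $d,d'\in\mathbb N$ are fixed and $i$ ranges over $\mathbb N$. Given an initial configuration, one can decide in polynomial time whether a given state is reachable [1] and whether there is an infinite run [5].

A *mean-payoff game* is a finite graph without sinks, with integer edge weights, whose vertices are shared between Max and Min. Each vertex $v$ has a *value*. Max has a positional strategy under which, for every $v$, all cycles reachable from $v$ have mean weight at least the value of $v$. Min has one under which they have mean weight at most this value [14]. To *solve* a game is to find the vertices of positive value. Exchanging the players and negating the weights gives those of negative value.

A *countdown game* is a finite graph with positive integer weights. In configuration $(s,j)$, player 1 chooses the weight $d\le j$ of some edge leaving $s$. Player 2 then chooses an edge of weight $d$ from $s$ to some $s'$, and play continues from $(s',j-d)$. Player 1 wins if $j$ reaches $0$, and loses if stuck before. Deciding the winner from a given configuration is EXPTIME-complete [15].

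## 3 Loop Inference Using the Limit Atom

### 3.1 The Limit Atom

Fix $c:=H\leftarrow B$. Let $t^i$ be the term $t$ with each variable $X$ renamed to a new variable $X^i$. For $N\in\mathbb N\cup\{\infty\}$, set
$$S_N:=\{B^i=H^{i+1}\mid 0\le i<N\}.$$
A query $Q$ can perform $N+1$ steps iff $\{Q=H^0\}\cup S_N$ is solvable in the regime at hand. We call $c$ *consistent* in a regime if every finite $S_N$ is solvable in it. If $c$ is not consistent, every query terminates.

Let $V$ be the set of subterms of $H$ and $B$, including $H$ and $B$, and let $n:=|V|$. The elements of $V$ are called *vertices*. We represent $S_\infty$ on the nodes $V\times\mathbb N$. The node $(v,i)$, which is the *copy* of $v$ of *index* $i$, stands for $v^i$. Thus $(v,i).k=(v.k,i)$. We write $(v,i)+d$ for the *shift* $(v,i+d)$.

The equations are the *initial pairs* $((B,i),(H,i+1))$. Their closure is denoted by $\approx$. Shifting a derivation shows that $x\approx y$ implies $x+1\approx y+1$. By Lemma 2.1, $c$ is consistent without the occur check iff $\approx$ has no clash. It is consistent with the occur check iff $\approx$ has no clash and no cycle.

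**Definition 3.1** *(Limit Atom) If $\approx$ has no clash, the* limit atom *of $c$ is the tree $T:=T(H,0)$.*

**Proposition 3.2** *In both regimes, a linear query $Q$ loops iff $c$ is consistent and $Q$ and $T$ have a common instance in trees.*

*Proof.* Without the occur check, this is Lemma 2.1. With the occur check, necessity follows. For sufficiency, let $N$ be finite and let $\theta$ be an mgu of $S_N$ that avoids the variables of $Q$. The system $\{Q=H^0\}\cup S_N$ is solvable in trees, hence so is $Q=H^0\theta$. By Lemma 2.2, the latter is solvable in terms. □

### 3.2 An Exact Criterion

An atom $A$ is *compatible* with $T$ if there is no position at which they carry different function symbols. For each position $\alpha$ of both $A$ and $T$ at which one of them has a variable, form the *frontier equation* $A|_\alpha=T|_\alpha$. Let $E(A,W)$ be the set of frontier equations whose left side is not a variable outside $W$.

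**Proposition 3.3** *In both regimes, a quasi-linear instance $(c,A,W)$ is positive iff $c$ is consistent, $A$ is compatible with $T$, the right sides of $E(A,W)$ are finite, and $E(A,W)$ is solvable in terms.*

*Proof.* Each $A\sigma$ is linear. So, by Proposition 3.2, the instance is positive iff $c$ is consistent and $A=T$ has a solution in trees that is finite on $W$. The equation $A=T$ amounts to compatibility together with the frontier equations. A frontier equation outside $E(A,W)$ can always be satisfied, since its left side is a variable that occurs nowhere else. This proves sufficiency.

Conversely, take such a solution and let $\sigma$ be its restriction to $W$. Each right side of $E(A,W)$ is a variable or has a finite instance $X\sigma$, so it is finite. After applying $\sigma$, the tuple of left sides is linear and variable disjoint from the tuple of right sides. Now apply Lemma 2.2. □

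**Corollary 3.4** *Let $c$ be consistent and let $I$ be the set of positions of the infinite arguments of $T$. A mode $m$ is terminating iff $m\cap I\ne\varnothing$. The optimal termination condition is therefore "some argument with position in $I$ is ground".*

### 3.3 Examples

**Example 3.5** For the recursive clause of `append`, we get
$$T=append([X_0,X_1,\ldots],\,Y,\,[X_0,X_1,\ldots]),$$
so $I=\{1,3\}$. For $p(X,X)\leftarrow p(s(X),s(X))$, which escapes the test of [22, Example 6.2], we get $T=p(X,X)$. So all its modes are looping. □

**Example 3.6** For $p(X,s(Y))\leftarrow p(Y,Y)$, we get $T=p(X,s^\omega)$, where $s^\omega=s(s(\cdots))$. The mode $\{1\}$ is looping. Yet $T(H,i)=p(s^\omega,s^\omega)$ for every $i\ge1$. Hence the answer cannot be read off at large indices. □

## 4 Algorithms

We first describe $\approx$ at large indices, which decides consistency. The main task is then to find the index from which each equivalence holds. This index can be exponential in the size of $c$.

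### 4.1 The Two-Sided Closure

Let $\equiv$ be the closure, on $V\times\mathbb Z$, of the pairs $((B,i),(H,i+1))$ for $i\in\mathbb Z$. It contains $\approx$ and is invariant under all shifts. Since derivations are finite,
$$x\equiv y\iff x+d\approx y+d\ \text{ for all sufficiently large } d. \tag{1}$$

A *frame* consists of a partition of $V$ into *blocks*, a *modulus* $g_C\in\mathbb N$ for each block $C$, and an *offset* $\pi(v)\in\mathbb Z$ for each vertex. The *level* of $(v,i)$ is $i+\pi(v)$. The frame relates two nodes if their vertices lie in the same block $C$ and their levels are congruent modulo $g_C$. Congruence modulo $0$ is equality.

**Lemma 4.1** *A frame whose relation is $\equiv$ can be computed in polynomial time.*

Fix this frame. A block is *free* if its modulus is $0$, and *modular* otherwise. Let $\Gamma$ be the graph on the blocks that has, for each function vertex $v$ and each $k$, an edge of weight $\pi(v.k)-\pi(v)$ from the block of $v$ to that of $v.k$. A weighted graph is *sign-uniform* if, in each strongly connected component, the cycles all have positive weight or all have negative weight.

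**Lemma 4.2** *Every successor of a modular block is modular. The relation $\approx$ has a clash iff some block contains vertices with different function symbols. If it has no clash, then it has no cycle iff $\Gamma$ is sign-uniform and no modular block lies on a cycle of $\Gamma$. All these conditions can be tested in polynomial time.*

### 4.2 Threshold Programs

**Definition 4.3** *(Threshold Program) A* threshold program *is a finite set of rules*
$$q_0(i+d_0)\leftarrow q_1(i+d_1),\ldots,q_k(i+d_k)\qquad(k\ge0,\ d_j\in\mathbb N),$$
*where $i$ ranges over $\mathbb N$. Its* dependency graph *has an edge of weight $d_j-d_0$ from $q_0$ to $q_j$ for each premise of each rule. The* threshold *$th(q)$ is the least $j$ such that $q(j)$ is derivable, or $\infty$ if there is none.*

Shifting derivations shows that $q(j)$ is derivable iff $j\ge th(q)$.

**Lemma 4.4** *Thresholds can be computed in polynomial time in each of the following cases:*

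1. *every rule has at most one premise;*
2. *the dependency graph is sign-uniform;*
3. *an oracle solving mean-payoff games is available.*

### 4.3 The One-Sided Closure

From now on, $\approx$ has no clash and nodes belong to $V\times\mathbb N$. The *type* of a pair $((u,i),(v,j))$ is $(u,v,j-i)$. One would like to compute $\approx$ by a threshold program with one predicate per type. But $\approx$ may have infinitely many types: in `append`, all copies of the second argument are equivalent. The next notion isolates the nodes that cause this.

Call a node $x$ *persistent* if $x\approx x+d$ for some $d>0$.

**Lemma 4.5** *Children of persistent nodes, and nodes $\approx$-equivalent to persistent nodes, are persistent. If $x$ and $y$ are persistent, then $x\approx y$ iff $x\equiv y$.*

*Proof.* Let $x\approx x+d$. Then $x.k\approx x.k+d$, and $y\approx x$ implies $y\approx x\approx x+d\approx y+d$. Also $x\approx x+e$ for every positive multiple $e$ of $d$. So if $x\equiv y$ are both persistent, (1) gives $x\approx x+e\approx y+e\approx y$ for a suitable large $e$. □

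**Definition 4.6** *(Table) A* table *is a reflexive and symmetric relation $F\subseteq{\approx}$ that contains the initial pairs, is closed under the shift $+1$, and has finitely many types. It is stored as the list of the least pairs of its types. The least table is denoted by $F_{init}$.*

Let $Per(F)$ be the least set of nodes such that:

- it contains every node that is $F$-related to two distinct copies of one vertex;
- with each node, it contains its children and all nodes $F$-related to it.

By Lemma 4.5, the elements of $Per(F)$ are persistent. The set $Per(F)$ grows with $F$.

It is also the least model of a threshold program with one predicate per vertex. Each two distinct types $(u,v,d)$ and $(u,v,d')$ give a rule without premise. Each type and each child give a rule with one premise. So $Per(F)$ is computable in polynomial time by Lemma 4.4(1).

A pair of $F$ has both its nodes in $Per(F)$ or neither. In the latter case we call the pair, and its type, *live*.

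**Lemma 4.7** *A table has at most one live type $(u,v,d)$ for given $u$ and $v$, hence at most $n^2$ live types.*

*Proof.* Suppose that $((u,i),(v,i+d))$ and $((u,j),(v,j+d'))$ are live, with $i\le j$ and $d\ne d'$. Shifting the first pair by $j-i$ shows that $(u,j)\in Per(F)$, a contradiction. □

A table is *complete* if it contains every conclusion of (Tr) and (Dec) from live pairs.

**Proposition 4.8** *Let $F$ be complete. Then $x\approx y$ iff either $(x,y)\in F$, or $x,y\in Per(F)$ and $x\equiv y$.*

*Proof.* Let $\rho$ be the relation on the right. Lemma 4.5 gives $\rho\subseteq{\approx}$. The relation $\rho$ is reflexive and symmetric, and contains the initial pairs. Consider an application of (Tr) or (Dec) to pairs of $\rho$. If the premises are all live pairs of $F$, the conclusion is in $F$. Otherwise all their nodes are in $Per(F)$. Then the nodes of the conclusion are in $Per(F)$ and are related by $\equiv$. So $\rho$ is closed under both rules. □

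We build a complete table with two operations, each of which maps tables to tables.

- $Step(F)$ adds the conclusions of single applications of (Tr) and (Dec) to pairs of $F$ whose types are live. It may create types.
- $Acc(F)$ closes $F$ under the applications of (Tr) and (Dec) whose conclusion has a type occurring in $F$. It creates no type, but it may represent exponentially long derivations.

For a type $\tau$, let $\tau(i)$ stand for the pair of type $\tau$ whose smaller index is $i$. Once the types of the premises and of the conclusion are fixed, the applications of a rule are the shifts of a least one. They thus form one rule of a threshold program. Hence $Acc(F)$ is computable by Lemma 4.4(3). When $\approx$ has no cycle, the next lemma replaces $Acc$.

**Lemma 4.9** *If $\approx$ has no clash and no cycle, its restriction to the free blocks has at most $n^2$ types and is computable in polynomial time.*

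```
limit_table(c):
  in:  a recursive binary clause with n vertices, such that ≈ has no clash
  out: a complete table
  1: if ≈ has a cycle then F := Acc(F_init)
  2: else F := F_init ∪ (≈ restricted to the free blocks)
  3: repeat n² + 1 times
  4:     F := Step(F)
  5:     if ≈ has a cycle then F := Acc(F)
  6: return F
```

**Theorem 4.10** *If $\approx$ has no clash, `limit_table` returns a complete table. It runs in polynomial time with an oracle solving mean-payoff games. If $\approx$ has no cycle, the oracle is not used.*

The idea of the proof is that a pair which is still live at the end is derived only from such pairs. These pairs have at most $n^2$ types, which bounds the number of useful rounds.

### 4.4 Reading the Limit Atom

**Proposition 4.11** *Given the frame and a complete table, one can in polynomial time decide whether $x\approx y$, find a function node equivalent to $x$ if there is one, and decide whether $T(x)$ is finite. If $T(x)$ is finite, a term graph for it can be built in exponential time.*

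*Proof.* Proposition 4.8 decides $\approx$. We list pairs $((v,d),(u,d'))$ of $\approx$, with $u$ a function vertex, as follows.

- Take the least pair of each type of $F$ whose second vertex is a function vertex.
- Let $v$ and the function vertex $u$ lie in one block and both have copies in $Per(F)$. Take the least copy of $v$ in $Per(F)$ and a $\equiv$-equivalent copy of $u$ in $Per(F)$. The latter exists because the block is modular.

By Proposition 4.8, a node $(v,j)$ is equivalent to a function node iff $j\ge d$ for some listed pair $((v,d),(u,d'))$. In that case $(u,j-d+d')$ is such a node.

Form the counter system with the moves $(v,i+d)\to(u.k,i+d')$, for all listed pairs and all $k$. The trees $T(y)$, for the successors $y$ of $x$, are exactly the immediate subtrees of $T(x)$. By König's lemma, $T(x)$ is infinite iff there is an infinite run from $x$. This is decidable in polynomial time.

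Suppose that $T(x)$ is finite. When a run from $x$ returns to a vertex, the index has decreased, since otherwise that part of the run could be repeated forever. So the indices reached exceed that of $x$ by at most $n$ times the largest $d'$. There are at most exponentially many reachable nodes. After identifying equivalent ones, they form the required graph. □

## 5 An Application: Computing Optimal Termination Conditions

### 5.1 Upper Bounds

**Theorem 5.1**

1. *With the occur check, the linear loop problem is decidable in polynomial time, and the optimal termination condition of a recursive binary clause is computable in polynomial time.*
2. *Without the occur check, the same holds with an oracle solving mean-payoff games.*
3. *In both regimes, the quasi-linear loop problem is in EXPTIME.*

*Proof.* Test consistency by Lemma 4.2. If it fails, every query terminates. Otherwise call `limit_table`. With the occur check, $\approx$ has no cycle, so no oracle is needed. Proposition 4.11 and Corollary 3.4 give the optimal condition.

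Given $A$ and $W$, descend through $A$ and $T$ together. This visits at most $|A|$ positions, and each step raises the index by at most the largest $d'$ of the preceding proof. So we can test compatibility and finiteness in Proposition 3.3 in polynomial time.

If $A$ is linear, the equations of $E(A,W)$ whose left side is a variable can then be dropped. The others equate a subterm of $A$ with a variable of $T$, and $\approx$ tells which of these variables coincide. This is a unification problem of polynomial size.

In the quasi-linear case, $E(A,W)$ is a unification problem on a graph of exponential size. Games can be solved in exponential time by enumerating positional strategies. □

By [8, Theorem 1], the values of a mean-payoff game are computable in polynomial time, so the oracle in item 2 can be removed. Nothing else in this paper depends on that preprint.

### 5.2 Lower Bounds

Conversely, any exact analysis without the occur check has to solve mean-payoff games.

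**Theorem 5.2** *From a mean-payoff game and a vertex $v_0$, one can compute in polynomial time a recursive binary clause, with $p$ of arity 2 and no function symbols but $a$ and $f$, for which the following are equivalent without the occur check: the mode $\{1\}$ is terminating; the query $p(a,Y)$ terminates; the value of $v_0$ is positive.*

**Theorem 5.3** *In both regimes, the following problems are EXPTIME-complete:*

1. *given a recursive binary clause and $N$ in binary, decide whether some query can perform $N$ steps;*
2. *the quasi-linear loop problem.*

By Lemma 4.2, the existence of an *infinite* derivation is decidable in polynomial time. So item 1 is strictly harder than its limit case.

### 5.3 General Programs

Let $P$ be a logic program, run with the occur check. A query left loops w.r.t. $P$ iff it loops w.r.t. the binary unfoldings of $P$ [6]. Let $b:=A_0\leftarrow A$ and $c$ be binary unfoldings of $P$, where $c$ is recursive and has the relation symbol of $A$. Let $m$ be a mode for $A_0$, and let $W$ be the set of variables of $A$ that occur in an argument of $A_0$ with position in $m$.

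**Corollary 5.4** *Some query of mode $m$ has an infinite derivation using $b,c,c,\ldots$ iff $(c,A,W)$ is positive. In that case the query left loops w.r.t. $P$. The condition is decidable in polynomial time if the instance is linear, and in exponential time if it is quasi-linear.*

*Proof.* The first step of such a derivation binds $W$ to ground terms, by some $\sigma$, and yields an instance of $A\sigma$. So $A\sigma$ loops. Conversely, if $A\sigma$ loops, extend $\sigma$ by mapping the other variables of the arguments in $m$ to $a$. Then $A_0\sigma$ has mode $m$ and resolves to a variant of $A\sigma$. The bounds come from Theorem 5.1. □

Some restriction on $A$ is necessary: the loop problem with arbitrary $A$ is undecidable, already for $W=\varnothing$ [12].

## 6 Related Works

Schmidt-Schauß [23] decided halting of one binary clause for ground queries. Devienne [11] did so for linear queries, using graphs with weights and periods. De Schreye, Bruynooghe and Verschaetse [9, 10] studied the existence of some non-terminating query, using rational trees and weighted graphs. Our frames are a form of these weighted graphs, and we do not claim the ideas of Section 4.1 as new. Similar weighted union-find structures are used for uniform semi-unification [18]. Our additions are the computation of the one-sided closure in polynomially many rounds, the resulting bounds for modes and calls, and the lower bounds.

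The question of optimal termination conditions comes from [22]. That paper and later ones [20, 21, 24] give sufficient conditions for non-termination of general programs. Some of these cover non-periodic derivations or arbitrary calls, which we do not treat. For each clause taken alone, our criterion is both necessary and sufficient.

Two of our tools are borrowed. The passage from inequalities with maxima to games, in Lemma 4.4(3), is the known reduction for AND/OR precedence constraints [17] and the max-atom problem [3, 4]. The simulation of Horn rules by decomposition and transitivity adapts the proof that unification is P-complete [13]. We combine it with a construction that delays a sequence of terms by $d$ steps using $O(\log d)$ equations.

The arithmetic counterpart of our problem, for one binary clause with linear constraints, was recently shown to be coNP-complete over the rationals and undecidable over the integers [25].

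## 7 Conclusion

For one recursive binary clause, termination and non-termination inference can be replaced by a single exact algorithm. With the occur check it runs in polynomial time. Without it, the problem has the complexity of mean-payoff games. Allowing repeated variables in the call makes the problem EXPTIME-complete if they stand for ground terms, and it is known to be undecidable otherwise.

We have not implemented the algorithms or optimized their exponents. It remains to be seen how many of the undecided modes in the benchmarks of [22] Corollary 5.4 settles, and whether the method extends to clauses with disequality constraints.

## A Proofs

### A.1 Proof of Lemma 4.1

Start from singleton blocks, with all moduli and offsets equal to $0$. To *add* a pair $(x,y)$, let $e$ be the level of $y$ minus that of $x$.

- If both nodes lie in one block $C$, replace $g_C$ by $\gcd(g_C,e)$.
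- Otherwise, subtract $e$ from the offsets in the block of $y$, merge the two blocks, and take the gcd of their moduli.

The new frame describes the least equivalence, invariant under all shifts, that contains the old one and $(x,y)$.

Add $((B,0),(H,1))$. Then consider all $u,v$ in one block $C$ that carry the same function symbol, with $u=v$ allowed. For each $k$, (Dec) requires the two pairs
$$((u.k,0),(v.k,d)),\qquad d\in\{\pi(u)-\pi(v),\ \pi(u)-\pi(v)+g_C\}.$$
As long as one such pair is missing, add it. When none is missing, shifts and transitivity give these pairs for all $d\in\pi(u)-\pi(v)+g_C\mathbb Z$. The relation is then closed under (Dec), so it equals $\equiv$.

Let $M\ge1$ bound the moduli and the absolute values of the offsets. Each addition has $|e|\le5M$. At most $2n$ additions merge two blocks or make a zero modulus positive, and each of them multiplies $M$ by at most $6$. Every other addition replaces a positive modulus by a proper divisor. So $M\le6^{2n}$ throughout, and there are at most $n\log_2 6^{2n}$ consecutive additions of the latter kind. □

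### A.2 Proof of Lemma 4.2

The first claim holds because $x\equiv x+g$ implies $x.k\equiv x.k+g$. By (1), $\approx$ has a clash or a cycle iff $\equiv$ has one. Any two vertices of a block have equivalent copies, which settles clashes.

A cycle of $\equiv$ projects to a closed walk of $\Gamma$. If this walk avoids the modular blocks, its weight is $0$. Conversely, a closed walk of weight $w$ at a block $C$ lifts to a path from the class of level $0$ of $C$ to the class of level $w$. This is a cycle if $w=0$. If $C$ is modular, repeating the walk $g_C$ times gives a cycle.

It remains to see that a graph has no non-empty closed walk of weight $0$ iff it is sign-uniform. A closed walk decomposes into cycles of one component, which gives one direction. If a component has cycles of both signs, it has closed walks of weights $w>0$ and $-w'<0$ at a common vertex. Then $w'$ copies of the first and $w$ copies of the second have total weight $0$.

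Sign-uniformity is tested by computing the least and greatest cycle means of each component. □

### A.3 Proof of Lemma 4.4

Let $\kappa$ be the number of predicates and $d_{max}$ the largest constant. Erase all arguments to get a propositional program. If $q$ is not derivable in it, then $th(q)=\infty$. If $q$ is derived in $h$ rounds, then $th(q)\le h\,d_{max}$, by induction on $h$. We remove the predicates with infinite threshold and the rules that mention them. All thresholds now lie in $[0,\kappa d_{max}]$.

For a vector $\lambda$ indexed by the predicates, define
$$\Phi(\lambda)(q_0):=\min_{\text{rules for }q_0}\Big(d_0+\max\big(0,\ \lambda(q_1)-d_1,\ldots,\lambda(q_k)-d_k\big)\Big).$$
The map $\Phi$ is monotone and $\Phi(th)=th$. If an integer vector satisfies $\lambda\le\Phi(\lambda)$, then $\{q(j)\mid j\ge\lambda(q)\}$ is a model of the program, so $\lambda\le th$.

**Case 1.** Read each rule as a move from its conclusion to its premise, or to a final state if it has none. Then $q(j)$ is derivable iff the final state is reachable from $(q,j)$. Use binary search on $j$.

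**Case 2.** Treat the strongly connected components one at a time, each after those it depends on. A premise with known threshold is just a lower bound on $i$. We remove it by adding a constant to all the $d_j$ of its rule, which preserves the weights. So we may assume that all cycles are negative or that all are positive.

Suppose that they are negative. If an atom $q(j)$ of a derivation tree has a proper descendant $q(j')$, then $j'<j$. The subtree of $q(j')$, shifted by $j-j'$, is then a smaller derivation of $q(j)$. Hence branches with at most $\kappa$ atoms suffice, and $th=\Phi^\kappa(\infty)$.

Suppose that they are positive. Put $\lambda_h:=\Phi^h(0)$, so that $\lambda_h\le th$. We claim that $\lambda_\kappa=th$. Assume $\lambda_{h+1}(q_0)<th(q_0)$, and take a rule that attains $\lambda_{h+1}(q_0)$. Since $th(q_0)>d_0$ and $th=\Phi(th)$, some premise of this rule satisfies
$$th(q_j)-d_j\ \ge\ th(q_0)-d_0\ >\ \lambda_{h+1}(q_0)-d_0\ \ge\ \lambda_h(q_j)-d_j.$$
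So $\lambda_h(q_j)<th(q_j)$, and the edge from $q_0$ to $q_j$ has weight at most $th(q_j)-th(q_0)$. If $\lambda_\kappa\neq th$, we obtain a walk of $\kappa$ such edges. It contains a cycle, whose weight is at most $0$. This is a contradiction.

**Case 3.** By binary search, it suffices to decide whether $th(q)\ge t$. Take integer unknowns $\lambda(\cdot)$ and $z$, the constraint $z\le\lambda(q)-t$, and for each rule the constraint
$$\lambda(q_0)\le\max\big(z+d_0,\ \lambda(q_1)+d_0-d_1,\ldots,\lambda(q_k)+d_0-d_k\big).$$
Solutions can be translated so that $z=0$. The constraints then say that $\lambda\le\Phi(\lambda)$ and $\lambda(q)\ge t$. So they are solvable iff $th(q)\ge t$.

Make each unknown a vertex of Min, with an edge of weight $0$ to each constraint that has it on the left. Make each constraint a vertex of Max, with an edge of weight $w$ to $y$ for each term $y+w$ on its right. A positional strategy of Max selects one term in each constraint. The selected difference constraints are solvable iff the strategy leaves no negative cycle. So the system is solvable iff all values are non-negative. □

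### A.4 Proof of Lemma 4.9

Equivalent nodes of a free block have the same level, which gives the bound on types. Add a constant to all offsets to make them non-negative. For $u,v$ in one free block and $1\le h\le n$, introduce a predicate $e^h_{u,v}$ whose argument is a level. Take all the following rules whose predicates exist:
$$e^1_{v,v}(i+\pi(v))\leftarrow,\qquad e^1_{B,H}(i+\pi(B))\leftarrow,\qquad e^1_{H,B}(i+\pi(B))\leftarrow,$$
$$e^{h+1}_{u,w}(i)\leftarrow e^h_{u,v}(i),\ e^1_{v,w}(i),\qquad\quad e^1_{u.k,v.k}(i+\pi(u.k))\leftarrow e^n_{u,v}(i+\pi(u)).$$

By induction, if $e^h_{u,v}(\ell)$ is derivable, then the copies of $u$ and $v$ of level $\ell$ have non-negative indices and are related by $\approx$.

Conversely, the relation defined by $e^1$ is reflexive and symmetric, and $e^n$ defines its $n$-th power. A block has at most $n$ nodes on each level, so this power is an equivalence. It contains the initial pairs of free blocks and is closed under (Dec) within the free blocks. No edge leads from a modular block to a free one, so derivations of pairs of free blocks stay within free blocks. Hence $e^n$ defines the restriction of $\approx$.

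In the dependency graph, the edges of the composition rules stay in one block, have weight $0$ and decrease $h$. Each other edge reverses an edge of $\Gamma$ and has the opposite weight. So the cycles of one component project to non-empty closed walks of one component of $\Gamma$. By Lemma 4.2 the dependency graph is sign-uniform, and Lemma 4.4(2) applies. □

### A.5 Proof of Theorem 4.10

Let $K:=n^2+1$, and let $F_t$ be the table after $t$ rounds.

**Running time.** By Lemma 4.7, $Step$ adds at most $n^3+n^2|c|$ types. It at most doubles the largest index that occurs in a least pair. $Acc$ increases neither quantity. So all tables have polynomial size, and the bound follows from Lemmas 4.4 and 4.9.

**Reduction to one stable round.** Let $R$ be the complement of $Per(F_K)$, and let $G_t:=F_t\cap R^2$. Thus $G_K$ is the set of live pairs of $F_K$. We use two facts.

(a) For $t<K$, every conclusion of a rule from pairs of $G_t$ lies in $F_{t+1}$. Indeed, $Per(F_t)\subseteq Per(F_K)$, so these pairs are live in $F_t$.

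(b) For $t\le t'\le K$, every pair of $G_{t'}$ has a derivation from $G_t$ that lies entirely in $G_{t'}$. Indeed, it has a derivation from $F_t$ inside $F_{t'}$. If a premise of a rule has its nodes in $Per(F_K)$, then so does the conclusion. So no pair of this derivation meets $Per(F_K)$.

Suppose that $G_t=G_{t+1}$ for some $t<K$. By (a), every conclusion in $R^2$ from pairs of $G_t$ is again in $G_t$. By (b), $G_K=G_t$. By (a) once more, $F_K$ is complete. It remains to find such a $t$.

**The relation $\approx$ has a cycle.** The sets of types of $G_0,\ldots,G_K$ form a chain of $n^2+2$ sets. Each has at most $n^2$ elements, by Lemma 4.7 for $F_K$. So $G_t$ and $G_{t+1}$ have the same types for some $t<K$. By (b), a pair of $G_{t+1}$ is derived from $G_t$ through pairs whose types all occur in $F_t$. As $Acc(F_t)=F_t$, the pair lies in $F_t$. Hence $G_{t+1}=G_t$.

**The relation $\approx$ has no cycle.** By Lemma 4.2, we can number the modular blocks $C_1,C_2,\ldots$ so that each predecessor of $C_j$ is free or has a smaller number. We show by induction on $j$ that $G_{jn}$ and $G_K$ agree on the free blocks and on $C_1,\ldots,C_j$. For $j=0$, this follows from line 2.

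Let $j\ge1$ and $t:=(j-1)n$, and let $(x,y)\in G_K$ lie in $C_j$. By (b), this pair follows by (Tr) from pairs of $G_K$ of two kinds: pairs of $G_0$, and conclusions of (Dec) from pairs of $G_K$ in predecessors of $C_j$. The latter premises are in $G_t$ by induction. So, by (a), $x$ and $y$ are connected in the graph $G_{t+1}$.

Again by (a), nodes at distance at most $\ell$ in this graph are related by $G_{t+\ell}$, for $1\le\ell\le n$. Since $x\in R$, it is $F_K$-related to at most one copy of each vertex, hence to at most $n$ nodes, itself included. So no node is at distance $n$ from $x$. Thus $y$ is at distance less than $n$, and $(x,y)\in G_{jn}$.

There are at most $n$ blocks, so $G_{n^2}=G_K=G_{n^2+1}$. □

### A.6 Encoding Threshold Programs in One Clause

A *recurrence* $\Sigma$ is a finite set of equations over variables $X_1,\ldots,X_s$ and primed copies $X'_1,\ldots,X'_s$. By convention, each equation without primes is accompanied by its primed copy.

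Let $1\le N\le\infty$, and let $[0,N]$ be the set of natural numbers $i\le N$. A *solution on $[0,N]$* gives a tree $X[i]$ to each variable $X$ and each $i\in[0,N]$. For each $i<N$, all equations must hold with $X$ read as $X[i]$ and $X'$ as $X[i+1]$.

Tuples are coded by $\langle\rangle:=a$ and $\langle t_1,t_2,\ldots\rangle:=f(t_1,\langle t_2,\ldots\rangle)$. Let $l$ and $r$ be the tuples of left and right sides of $\Sigma$. With a new variable $Z$, define
$$c_\Sigma:=\quad p(X_1,\langle X_2,\ldots,X_s,Z,Z\rangle)\leftarrow p(X'_1,\langle X'_2,\ldots,X'_s,l,r\rangle).$$
For this clause, $S_N$ says that $(X'_j)^i=X_j^{i+1}$ and $l^i=Z^{i+1}=r^i$ for $i<N$. So the solutions of $S_N$, restricted to the $X_j^i$, are exactly the solutions of $\Sigma$ on $[0,N]$. This holds both in trees and in terms.

**Lemma A.1** *(Delay) There is a recurrence $Del_d(X,Y)$, of size $O(\log(d+2))$, with the following property. Values of $X$ and $Y$ on $[0,N]$ extend to a solution iff $X[i]=Y[i+d]$ whenever $i+d\le N$. If the values are terms, the extension can be chosen in terms.*

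*Proof.* With new variables $Z,U_1,U_2$ at each stage, define
$$\begin{aligned}
Del_0(X,Y)&:=\{X=Y\},\\
Del_{2d+1}(X,Y)&:=\{X=Z'\}\cup Del_{2d}(Z,Y),\\
Del_{2d}(X,Y)&:=\{U_1=f(X,Z),\ U_2=f(Z,Y)\}\cup Del_d(U_1,U_2)\qquad(d\ge1).
\end{aligned}$$
Necessity follows by induction. In the last case, $U_1[i]=U_2[i+d]$ means that $X[i]=Z[i+d]$ and $Z[i]=Y[i+d]$, whence $X[i]=Y[i+2d]$.

For sufficiency, first prolong the given values to $\mathbb N$ so that the relation holds for all $i$. For $j>N$, put $Y[j]:=X[j-d]$ if $0\le j-d\le N$, and $Y[j]:=a$ otherwise. Then put $X[j]:=Y[j+d]$ for $j>N$. Now use induction, with $Z[i]:=Y[i+2d]$ in the second case and $Z[i]:=Y[i+d]$ in the third. □

A *link* $X[i+d]\doteq Y[i+d']$ abbreviates $Del_d(Z,X)\cup Del_{d'}(Z,Y)$, with new auxiliary variables. By Lemma A.1, it imposes exactly the equalities $X[i+d]=Y[i+d']$ for those $i\in\mathbb N$ such that both indices are at most $N$.

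Let $\Pi$ be a threshold program with a predicate $g$ that occurs in no premise. The recurrence $\Sigma_\Pi$ has variables $L_q,R_q$ for each predicate $q$, and $L_e,R_e$ for each occurrence $e$ of a premise. It consists of the following.

- For each $q\ne g$, whose occurrences as a premise are $e_1,\ldots,e_t$, the equations
$$L_q=\langle L_{e_1},\ldots,L_{e_t}\rangle,\qquad R_q=\langle R_{e_1},\ldots,R_{e_t}\rangle. \tag{2}$$
- For each rule with premise occurrences $e_1,\ldots,e_k$, where $k\geq1$, the links
$$L_{q_0}[i+d_0]\doteq L_{e_1}[i+d_1],\qquad R_{e_k}[i+d_k]\doteq R_{q_0}[i+d_0],$$
$$R_{e_j}[i+d_j]\doteq L_{e_{j+1}}[i+d_{j+1}]\qquad(1\le j<k).$$
- For each rule without premise, the link $L_{q_0}[i+d_0]\doteq R_{q_0}[i+d_0]$.

Its size is polynomial in that of $\Pi$. Let $\mathcal M_N$ be the set of atoms derivable by rule instances whose arguments are all at most $N$.

**Lemma A.2**

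1. *In every solution of $\Sigma_\Pi$ on $[0,N]$, $q(j)\in\mathcal M_N$ implies $L_q[j]=R_q[j]$.*
2. *Any values of $L_g$ and $R_g$ such that $L_g[j]=R_g[j]$ whenever $g(j)\in\mathcal M_N$ extend to a solution on $[0,N]$. The extension can be chosen in terms if these values are terms, $N$ is finite, and the relation from premises to conclusions of rule instances is acyclic.*

*Proof.* Item 1 is by induction on derivations. By (2), $L_e$ and $R_e$ agree at the argument of each premise. The links then form a chain of equalities from $L_{q_0}$ to $R_{q_0}$.

For item 2, regard the $L_q[j]$ and $R_q[j]$ as unknowns, and identify the two when $q(j)\in\mathcal M_N$. Each pair $(e,j)$ belongs to at most one rule instance. Consider an instance with conclusion $q_0(j_0)$, where $j_0\le N$. List
$$L_{e_1},R_{e_1},\ldots,L_{e_k},R_{e_k},$$
each taken at the argument of its premise.

- If all premises are in $\mathcal M_N$, then so is the conclusion. Set every member of the list to $L_{q_0}[j_0]$, which is also $R_{q_0}[j_0]$.
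- Otherwise, let $e_h$ be the first premise outside $\mathcal M_N$. Set the members up to and including $L_{e_h}$ to $L_{q_0}[j_0]$, and the others to $R_{q_0}[j_0]$.

Ignore the members whose index exceeds $N$, and set all remaining $L_e[j]$ and $R_e[j]$ to $a$. All equalities imposed by the links now hold.

Moreover, if $e$ is an occurrence of $q$ and $q(j)\in\mathcal M_N$, then $L_e[j]$ and $R_e[j]$ have been set to the same unknown or both to $a$. So (2) gives exactly one defining equation for each unknown with $q\ne g$, and its right side starts with a function symbol. Unfolding these equations gives a solution in trees. The unknowns of an atom depend only on those of the conclusions of instances in which it is a premise. So, under the additional hypotheses, the unfolding is finite. Lemma A.1 supplies the auxiliary variables of the links. □

### A.7 Proof of Theorem 5.2

Let the game have $\nu$ vertices and weights in $[-w,w]$, with $w\ge1$. Put $D:=\nu w$. With an edge of weight $e$ leading to $v'$, associate the premise $q_{v'}(i+w+e)$. The program $\Pi$ has the following rules:

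- $q_v(i+2D)\leftarrow$, for each vertex $v$;
- for each vertex $v$ of Max and each edge leaving it, a rule with conclusion $q_v(i+w)$ and the premise of this edge;
- for each vertex $v$ of Min, one rule with conclusion $q_v(i+w)$ and the premises of all edges leaving it;
- $g(i)\leftarrow q_{v_0}(i+D)$.

Suppose that the value of $v_0$ is positive. Under an optimal positional strategy of Max, every cycle reachable from $v_0$ has weight at least $1$. A path decomposes into a simple path and simple cycles. So, along every play, $D$ plus the accumulated weight stays at least $w$, and it reaches $2D$ or more within a bounded number of steps. These plays form a finite derivation of $q_{v_0}(D)$, hence of $g(0)$.

Suppose that the value is at most $0$. An optimal positional strategy of Min selects a branch in any derivation tree of $q_{v_0}(D)$. Along this branch the argument is at most $D+(\nu-1)w<2D$, so the branch cannot end. Hence $g(0)$ is not derivable.

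Let $\Sigma:=\Sigma_\Pi\cup\{R_g=f(R'_g,R'_g)\}$, and form $c_\Sigma$ with $X_1:=L_g$. On $[0,\infty]$, the new equation says exactly that every $R_g[j]$ is the infinite tree $\Omega=f(\Omega,\Omega)$. By Lemma 2.1, for a ground term $t$, the query $p(t,Y)$ loops without the occur check iff $\Sigma$ has a solution on $[0,\infty]$ with $L_g[0]=t$.

If $g(0)$ is derivable, Lemma A.2(1) forces $L_g[0]=\Omega$, so the mode $\{1\}$ is terminating. Otherwise, put $L_g[j]:=\Omega$ if $g(j)$ is derivable and $L_g[j]:=a$ if it is not. By Lemma A.2(2), $p(a,Y)$ loops. □

### A.8 Proof of Theorem 5.3

Problem 1 is a unification problem of exponential size. Problem 2 is in EXPTIME by Theorem 5.1.

**Hardness of problem 1.** Take a countdown game with initial configuration $(s_0,N)$, where $N\ge1$. Let $\Pi$ consist of
$$top(i)\leftarrow,\qquad q_s(i)\leftarrow top(i+N),\qquad g(i+N)\leftarrow q_{s_0}(i+N),$$
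$$q_s(i+d)\leftarrow q_{s_1}(i),\ldots,q_{s_k}(i).$$
Here $s$ ranges over the vertices and $d$ over the weights of the edges leaving $s$. The vertices $s_1,\ldots,s_k$ are the targets of the edges of weight $d$ from $s$.

Within $[0,N]$, the second and third rules only have the instance $i=0$. By induction on $j\le N$, we have $q_s(j)\in\mathcal M_N$ iff player 1 wins from $(s,j)$. So $\mathcal M_N$ contains an atom with predicate $g$ iff player 1 wins from $(s_0,N)$. The relation from premises to conclusions is acyclic, since the weights are positive.

Let $\Sigma:=\Sigma_\Pi\cup\{L_g=a,\ R_g=f(a,a)\}$. By Lemma A.2:

- if player 1 wins, then $\Sigma$ has no solution on $[0,N]$, even in trees;
- if player 2 wins, then $\Sigma$ has a solution on $[0,N]$ in terms.

So, in both regimes, some query can perform $N+1$ steps with $c_\Sigma$ iff player 2 wins. As EXPTIME is closed under complement, problem 1 is EXPTIME-hard.

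**Hardness of problem 2.** Let $l$ and $r$ be the tuples of left and right sides of this $\Sigma$. With four new variables $X_1,X_2,Y_1,Y_2$, define
$$\Sigma^*:=\{Y_1'=f(l,Y_1),\ Y_2'=f(r,Y_2)\}\cup Del_N(X_1,Y_1)\cup Del_N(X_2,Y_2).$$
The equations of $\Sigma$ are not imposed: their two sides are only accumulated. Form $c_{\Sigma^*}$ with $X_1$ and $X_2$ as its first two variables. Take the quasi-linear instance with $A:=p(X,f(X,Y))$ and $W:=\{X\}$.

Suppose that it is positive, in either regime. By Lemma 2.1, $\Sigma^*$ has a solution on $[0,\infty]$ with $X_1[0]=X_2[0]$. Then $Y_1[N]=Y_2[N]$, so $l$ and $r$ agree at every step $i<N$. Thus $\Sigma$ has a solution on $[0,N]$, and player 2 wins.

Conversely, suppose that player 2 wins. Take a solution of $\Sigma$ on $[0,N]$ in terms, and prolong it with the value $a$. Put $Y_1[0]:=Y_2[0]:=a$, define the later values of $Y_1$ and $Y_2$ by their equations, and put $X_k[i]:=Y_k[i+N]$ for $k=1,2$. By Lemma A.1, this extends to a solution of $\Sigma^*$ on $[0,\infty]$ in terms, and $X_1[0]=X_2[0]$. Hence $A\{X/X_1[0]\}$ loops in both regimes. □
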